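# Gaussian Sign Embeddings: Exact Binary Recovery from Greedy Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the exact-recovery theorem for angular networks due to Ahmed, Pourmand, Farooq, Awais and Aghasi. The theorem states that, for well-conditioned data, on the order of $N/\log N$ samples suffice to exclude every nonzero ternary vector from the null space associated with an $N$-dimensional Gaussian sign embedding. The original proof handles the dependence between samples with the Gaussian Brascamp–Lieb inequality. We instead reveal the Gaussian matrix one direction at a time, always choosing a sample about which little has been revealed. One averaging step finds such a sample, and a finite induction gives the required probability bound. The proof is self-contained, uses no decoupling inequality, and yields the full theorem with an explicit constant.

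## 1 Introduction

A binary neural layer retains only signs, so it is natural to ask when its outputs determine its weights. Ahmed et al. [1] study this question for layers built from Gaussian sign embeddings and trained with a proxy called the *G*-gradient. Their main result, Theorem 2.1 of [1], is a high-probability null-space condition under which a vanishing *G*-gradient identifies a planted binary vector. For orthogonal data the signs are independent, and the question is essentially the coin-weighing problem of Erdős and Rényi [7]. The difficulty lies in correlated data. In [1] it is resolved by a form of the Brascamp–Lieb inequality [5, 8]. Appendix A reviews this work and the sources of the ideas used here.

In this work, we show that ordinary conditioning is enough if the samples are examined in the right order. Suppose that a Gaussian matrix has been revealed on a subspace. Its product with a sample is then a known vector plus fresh Gaussian noise. Whenever the noise dominates, the resulting signs are unlikely to cancel.

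The only geometric fact we need is the following. If $X=[x_1,\dots,x_n]$ satisfies $X^\top X\preceq\alpha I_n$, then every matrix $L$ of compatible size satisfies

$$\sum_{i=1}^n\|Lx_i\|_2^2=\|LX\|_F^2\le\alpha\|L\|_F^2. \tag{1}$$

Applied to the revealed part of the matrix, (1) keeps supplying a sample for which the noise dominates, until on the order of $n/\alpha$ directions have been used.

**Notations.** We write $\mathbb S^{p-1}$ for the unit sphere of $\mathbb R^p$ and $\|\cdot\|_F$ for the Frobenius norm. Gaussian vectors and matrices have independent standard normal entries. Logarithms are natural. The sign function acts entrywise, with $\operatorname{sign}(0)=1$; this convention affects only null events.

## 2 Core Idea and Theory

**Planted Model Formulation.** Fix $x_1,\dots,x_n\in\mathbb S^{p-1}$, put $X=[x_1,\dots,x_n]$, and let $\mathcal G\in\mathbb R^{N\times p}$ be Gaussian. For $w\ne0$, let $\Pi_w^\perp$ be the orthogonal projection onto $w^\perp$. When every $\Pi_w^\perp x_i$ is nonzero, define as in [1]

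$$\lambda_i(w)=\frac{1}{\sqrt{\|w\|_2^2-(w^\top x_i)^2}},\qquad \mathcal A(w)=\sum_{i=1}^n\lambda_i(w)\,\Pi_w^\perp x_i\operatorname{sign}(\mathcal Gx_i)^\top .$$

For labels generated by $w_b^\star\in\{-1,1\}^N$, the *G*-gradient is a positive multiple of $\mathcal A(w)(\operatorname{sign}(\mathcal Gw)-w_b^\star)$. Its vanishing therefore forces $\operatorname{sign}(\mathcal Gw)=w_b^\star$ as soon as

$$\ker(\mathcal A(w))\cap\{-1,0,1\}^N=\{0\}. \tag{2}$$

### 2.1 Sign Cancellation and the Null-Space Condition

**Cancellation on Every Sample.** A ternary null vector with $m$ nonzero entries will require $m$ signs to cancel on each sample. Accordingly, let

$$B_m=\Big\{z\in\mathbb R^m:\ \sum_{j=1}^m\operatorname{sign}(z_j)=0\Big\}.$$

The next result, proved in Appendix B, is the only place where the dependence between samples enters.

**Proposition 2.1.** *Let $x_i\in\mathbb S^{p-1}$ and $X^\top X\preceq\alpha I_n$. If $m\ge1$ and $\mathcal H\in\mathbb R^{m\times p}$ is Gaussian, then*

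$$\mathbb P(\mathcal Hx_i\in B_m\text{ for all }i)\le(1+m)^{-n/(192\alpha)}.$$

**Exact Recovery.** A union bound, given in Appendix C, turns this into the main theorem. We take $N\ge2$ so that $N/\log N$ is defined.

**Theorem 2.1.** *Let $x_i\in\mathbb S^{p-1}$, $X^\top X\preceq\alpha I_n$ and $\beta\in(0,1)$. If*

$$n\ge2000\,\alpha\left(\frac N{\log N}+\log\frac2\beta\right), \tag{3}$$

*then, with probability at least $1-\beta$, condition (2) holds for all $w\neq0$ such that $X^\top\Pi_w^\perp X\succ0$.*

*In particular, if $0\prec\alpha_LI_n\preceq X^\top X\preceq\alpha_UI_n$ and $\kappa_X=(2\alpha_U-\alpha_L)/(2-\alpha_L)$, the same conclusion holds whenever $n\ge2000\,\kappa_X\,(N/\log N+\log(N/\beta))$.*

The second assertion contains Theorem 2.1 of [1], with $C=2000$.

## 3 Anatomy of the Proof and Discussion

**What Is Removed.** The proof in [1] first splits the Gaussian covariance into an isotropic part and a remainder. It integrates out the first part and applies Brascamp–Lieb to the resulting smoothed indicators. It then uses a central binomial estimate, treating odd and even supports separately. None of these steps appears here. Proposition 2.1 follows from (1) and one estimate for independent signs.

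**The Role of Brascamp–Lieb.** The argument of [1] can be shortened by applying Theorem 1(i) of [5] directly to the indicator of $B_m$. That shortcut still leaves the whole dependence problem inside the cited theorem. As shown in [5], that theorem is equivalent to the geometric Brascamp–Lieb inequality and implies Nelson's hypercontractivity. Its two proofs there use iterated Gaussian integration by parts and the Ornstein–Uhlenbeck semigroup, respectively, together with smooth approximation. Our induction neither invokes nor reproves it. The only multivariate Gaussian fact we use is that orthogonal components are independent.

**Limitations.** The elementary argument loses a numerical factor: Brascamp–Lieb gives the bound $m^{-n/(2\alpha)}$ in Proposition 2.1. This affects only the universal constant of the theorem, which we have not optimized. The separate convergence results of [1], Theorems 2.2 and 2.3, are not treated here.

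# Appendix

## A A Review of Related Literature

The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep its reduction from $\mathcal A(w)$ to a sign matrix and its use of symmetry for a fixed ternary vector. Uniformity in $w$ is already implicit in that reduction. The union bound over ternary vectors, and the scale $N/\log N$, go back to [7]. Covariance splitting for Gaussian sign vectors also appears in [9], where it gives subgaussian bounds.

Our argument draws on several classical ideas. Using a trace average to find a vector far from the span of earlier choices is the idea of the Dvoretzky–Rogers lemma [6]. Conditioning a Gaussian matrix on adaptively chosen directions is familiar from the analysis of iterative algorithms [3, 4]. The Fourier bound for a sum of independent signs is standard; see [2] for a sharp estimate in terms of the variance. The induction is an exponential supermartingale argument written backwards. Our contribution is to combine these ideas through one potential that controls both the conditional mean and the conditional variance of the next sample.

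## B Proof of Proposition 2.1

Throughout this section, fix $m\ge1$ and set

$$B=B_m,\qquad \tau=\tfrac1{12}\log\left(1+\tfrac m{16}\right).$$

We first treat a single sample, and then carry out the induction in Subsection B.2.

### B.1 Auxiliary Lemma

**Lemma B.1.** *If $\xi\in\mathbb R^m$ is Gaussian and $a\in\mathbb R^m$ satisfies $\|a\|_2^2\le m$, then*

$$\mathbb E\Big[1_B(a+\xi)\,e^{\tau(1+\|\xi\|_2^2/m)}\Big]\le1 .$$

*Proof.* The signs $\varepsilon_j=\operatorname{sign}(a_j+\xi_j)$ are independent, with means $\mu_j=\operatorname{erf}(a_j/\sqrt2)$. At least $m/2$ indices have $a_j^2\le2$. For these indices $\mu_j^2\le\operatorname{erf}(1)^2<3/4$, so

$$|\mathbb Ee^{\mathrm i\theta\varepsilon_j}|^2=1-(1-\mu_j^2)\sin^2\theta\le e^{-\frac14\sin^2\theta}.$$

Fourier inversion for the integer-valued sum $\sum_j\varepsilon_j$, followed by $e^{-t}\le(1+t)^{-1}$, gives

$$\mathbb P(a+\xi\in B)\le\frac1{2\pi}\int_0^{2\pi}e^{-\frac m{16}\sin^2\theta}\,d\theta\le\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+\frac m{16}\sin^2\theta}=\frac1{\sqrt{1+m/16}}=e^{-6\tau}.$$

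Next, $4\tau/m\le1/48$, and $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. Hence

$$\mathbb Ee^{2\tau(1+\|\xi\|_2^2/m)}=e^{2\tau}(1-4\tau/m)^{-m/2}\le e^{6\tau}.$$

The Cauchy–Schwarz inequality finishes the proof. □

### B.2 Main Proof of Proposition 2.1

Let $E$ be the set of matrices $H\in\mathbb R^{m\times p}$ such that $Hx_i\in B$ for all $i$. Consider a deterministic pair $(P,M)$, where $P$ is an orthogonal projection on $\mathbb R^p$ and $M\in\mathbb R^{m\times p}$ satisfies $M=MP$. The pair represents the directions revealed so far and the values found on them. Define

$$\Psi(P,M)=\operatorname{rank}P+\|M\|_F^2/m.$$

We prove, by downward induction on $\operatorname{rank}P$, that every such pair satisfies

$$\mathbb P\big(M+\mathcal H(I-P)\in E\big)\le e^{\tau(\Psi(P,M)-n/\alpha)}. \tag{4}$$

**Choosing a Sample.** If $\Psi(P,M)\ge n/\alpha$, then (4) is trivial. Otherwise, (1) and $\|P\|_F^2=\operatorname{rank}P$ give

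$$\sum_{i=1}^n\left(\|Px_i\|_2^2+\frac{\|Mx_i\|_2^2}m\right)\le\alpha\,\Psi(P,M)<n.$$

Some summand is thus less than one. Call the corresponding sample $x$ and put $\sigma=\|(I-P)x\|_2$. Then

$$\|Mx\|_2^2/m<1-\|Px\|_2^2=\sigma^2 .$$

Hence $\sigma>0$, and $a=Mx/\sigma$ satisfies $\|a\|_2^2<m$. In particular $P\ne I$. At rank $p$ only the trivial case can therefore occur, which starts the induction.

**Revealing One Direction.** Set

$$v=(I-P)x/\sigma,\qquad \xi=\mathcal Hv,\qquad P'=P+vv^\top,\qquad M'=M+\xi v^\top .$$

The unit vector $v$ satisfies $Pv=0$ and $Mv=0$. It follows that $P'$ is an orthogonal projection of rank one higher, that $M'=M'P'$, and that

$$\Psi(P',M')=\Psi(P,M)+1+\|\xi\|_2^2/m.$$

Since $(I-P')v=0$, the Gaussian vector $\xi$ is independent of $\mathcal H(I-P')$. Moreover, the matrix

$$M+\mathcal H(I-P)=M'+\mathcal H(I-P')$$

maps $x$ to $Mx+\sigma\xi=\sigma(a+\xi)$, so it can lie in $E$ only if $a+\xi\in B$. Condition on $\xi$ and apply the induction hypothesis to $(P',M')$:

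$$\begin{aligned}
\mathbb P\big(M+\mathcal H(I-P)\in E\big)
&\le\mathbb E\Big[1_B(a+\xi)\,e^{\tau(\Psi(P',M')-n/\alpha)}\Big]\\
&=e^{\tau(\Psi(P,M)-n/\alpha)}\;\mathbb E\Big[1_B(a+\xi)\,e^{\tau(1+\|\xi\|_2^2/m)}\Big].
\end{aligned}$$

By Lemma B.1 the last expectation is at most one, which proves (4).

Finally, take $P=0$ and $M=0$. Bernoulli's inequality gives $(1+m)^{1/16}\le1+m/16$, so

$$\mathbb P(\mathcal H\in E)\le(1+m/16)^{-n/(12\alpha)}\le(1+m)^{-n/(192\alpha)}.\qquad\square$$

## C Proof of Theorem 2.1

**Reduction to the Sign Matrix.** Let $\mathcal S=\operatorname{sign}(X^\top\mathcal G^\top)\in\{-1,1\}^{n\times N}$. If $X^\top\Pi_w^\perp X\succ0$, then $\Pi_w^\perp X$ is injective and every $\lambda_i(w)$ is finite and positive. The factorization

$$\mathcal A(w)=\Pi_w^\perp X\operatorname{diag}(\lambda_1(w),\dots,\lambda_n(w))\,\mathcal S$$

shows that $\ker\mathcal A(w)=\ker\mathcal S$ for all such $w$. It remains to bound the probability that $\ker\mathcal S$ contains a nonzero ternary vector.

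**Union Bound.** Fix $\delta\in\{-1,0,1\}^N$ with $m\ge1$ nonzero entries, and let $g_j^\top$ be the rows of $\mathcal G$. The rows $\delta_jg_j^\top$ with $\delta_j\ne0$ form a Gaussian matrix $\mathcal H\in\mathbb R^{m\times p}$. Almost surely, $\mathcal S\delta=0$ if and only if $\mathcal Hx_i\in B_m$ for all $i$. By Proposition 2.1 and (3),

$$\mathbb P(\mathcal S\delta=0)\le(1+m)^{-s},\qquad s:=\frac n{192\alpha}\ge10\left(\frac N{\log N}+\log\frac2\beta\right).$$

There are $3^N$ ternary vectors. Those with $m\le\sqrt N$ are sums of $\lfloor\sqrt N\rfloor$ elements of $\{0,\pm e_1,\dots,\pm e_N\}$, so there are at most $(2N+1)^{\sqrt N}\le N^{3\sqrt N}$ of them. The failure probability is therefore at most

$$N^{3\sqrt N}\,2^{-s}+3^N\,N^{-s/2}. \tag{5}$$

The inequality $\log N\le(4/e)N^{1/4}$ gives $3\sqrt N\log N\le6.5\,N/\log N$. Since $10\log2>6.5$ and $N\ge2$, we obtain

$$s\log2\ge3\sqrt N\log N+\log\frac2\beta,\qquad \frac s2\log N\ge N\log3+\log\frac2\beta .$$

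Each term of (5) is thus at most $\beta/2$, which proves the first assertion.

**The Original Sample Bound.** The matrix $X^\top X$ has unit diagonal, so $\alpha_L\le1\le\alpha_U$ and

$$\kappa_X-\alpha_U=\frac{\alpha_L(\alpha_U-1)}{2-\alpha_L}\ge0 .$$

Also $\log(N/\beta)\ge\log(2/\beta)$. The hypothesis of the second assertion therefore implies (3) with $\alpha=\alpha_U$. □
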